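# No fourth type: posterior probabilities of misspecified analytic models converge to a mixture of the good, the bad, and the ugly

Claude

*Autonomous unpublished manuscript*

**Significance.** Bayesian support for an evolutionary tree, or for any other hypothesis, is computed from models that are wrong. Existing descriptions of this support in large datasets require the best fits to be sufficiently regular, which depends on the unknown truth. We show that analytic models need no such requirement. The support always has a limiting distribution, and we determine the forms that this distribution can take.

## Abstract

Yang and Zhu identified three behaviors of Bayesian selection between equally wrong models. The posterior probability may converge to an intermediate constant, fluctuate according to a nondegenerate distribution, or polarize at 0 and 1. Their analysis assumes a unique, nondegenerate best fit in each model. Later work allows singular models, but requires finitely many best-fitting distributions and a variance condition at each. Here we remove these assumptions for any finite collection of analytic models with compact parameter spaces and subanalytic priors, under a moment condition. We prove that the posterior model probabilities always converge in distribution. The limit for any model or group of models is a mixture of point masses in $(0,1)$, a density, and masses at 0 and 1. It has no singular continuous part, and for finite sample spaces it has finitely many atoms. Every law of this form can be approximated in total variation using two models that share one best-fitting distribution. Thus distinctness of the best fits implies polarization, but indistinct models can show any combination of the three behaviors. The results apply to tree selection for any number of species.

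## Introduction

Posterior probabilities for phylogenetic trees are often extreme when the data give little reason to prefer one tree. If sequences evolve on a star tree, the support for its binary resolutions remains random however long the sequences are [1–3]. Berk [4] had shown much earlier that a posterior need not settle down when several wrong distributions fit equally well.

Yang and Zhu [5] organized these phenomena into three types. In type 1 ("good") the posterior probability of a model converges to a constant in $(0,1)$. In type 2 ("bad") it has a nondegenerate limiting distribution, such as the uniform. In type 3 ("ugly") its limit takes only the values 0 and 1. For two equally wrong models of the same dimension, they found type 3 exactly when the models are *distinct*, meaning that their best-fitting densities differ. Their derivation uses a quadratic approximation about a unique best-fitting parameter value.

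This theory has been extended in two directions. Huggins and Miller [6] obtained the polarized limit for several nearly equally wrong models without free parameters, and for two regular models with parameters. Watanabe's theory [7, 8] covers singular analytic models that have one best-fitting density $f^*$ and *relatively finite variance*: the second moment of $\log(f^*/f_\theta)$ is bounded by a constant times its mean. Nagayasu and Watanabe [9] allowed finitely many best-fitting densities, each satisfying this condition locally. Jin [10] also considers finitely many best-fitting distributions.

Under misspecification the variance condition can fail. Watanabe [8] gave an example in which the log marginal likelihood then acquires a term of order $n^{1/3}$. Both [8] and [9] leave the general case open.

Here we prove a limit theorem for posterior model probabilities with no assumption on the best fits, and we classify the limits. The leading order of each marginal likelihood does not suffice for this purpose. Any number of divergent terms may cancel between models, so the log Bayes factor must be controlled down to its constant term. We first state the results, then illustrate them with three problems and with tree selection. All proofs are in the SI Appendix.

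## Results

### Problem description

Let $X_1,\dots,X_n$ be independent observations with density $g$ on a standard Borel space. For $k=1,\dots,K$, model $H_k$ has prior probability $\pi_k>0$, density $f_k(x|\theta)$, and parameter prior $\Pi_k$ with support $\Theta_k\subset\mathbb R^{d_k}$. Its marginal likelihood and posterior probability are

$$M_k=\int\prod_{i=1}^n f_k(X_i|\theta)\,\Pi_k(d\theta),\qquad P_k=\frac{\pi_kM_k}{\sum_j\pi_jM_j}.$$

Let $\Theta$ be the disjoint union of the $\Theta_k$. For $\theta\in\Theta_k$ put

$$\ell(x,\theta)=\log\frac{f_k(x|\theta)}{g(x)},\qquad D(\theta)=-\mathbb E_g\,\ell(X,\theta),\qquad D_k=\min_{\Theta_k}D .$$

Thus $D$ is the Kullback–Leibler divergence. Densities that agree $g$-almost everywhere are identified. We make two assumptions throughout.

**A1.** Each $\Theta_k$ is compact, and $\Pi_k$ has a subanalytic Lebesgue density. A single point ($d_k=0$) is allowed.

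**A2.** For each $k$, the function $\ell(x,\cdot)$ extends holomorphically to a complex neighborhood $W_k$ of $\Theta_k$ that does not depend on $x$, and $\mathbb E_g\sup_{W_k}|\ell(X,\cdot)|^s<\infty$ for some $s>4$.

Subanalytic functions are defined in the SI Appendix. Examples include analytic densities on compact polyhedra, piecewise polynomial densities, and Dirichlet densities with rational parameters. It suffices that A1 and A2 hold after discarding, within each model, a fixed region whose posterior mass tends to zero in probability.

Best-fitting parameters may lie on a boundary or have a singular Hessian. They may also represent a continuum of different densities.

The data enter through the process

$$\xi_n(\theta)=n^{-1/2}\sum_{i=1}^n\{\ell(X_i,\theta)+D(\theta)\}.$$

Let $\xi$ be the centered Gaussian process on $\Theta$ with the same covariance.

### Characterization of the limiting posterior

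**Theorem 1 (the limit exists).** *There are real numbers $c_k$ and functions*

$$\Psi_k(n)=-nD_k+\sum_\gamma a_{k\gamma}n^\gamma-\lambda_k\log n+m_k\log\log n, \tag{1}$$

*depending measurably on $\xi$, for which the following holds. The sum is over finitely many rationals $\gamma\in(0,\frac12]$, $\lambda_k\ge0$ is rational, and $m_k\ge0$ is an integer. On a suitable probability space carrying $\xi$ and a sample of each size, for all $j,k$,*

$$\log\frac{M_j}{M_k}=\Psi_j(n)-\Psi_k(n)+c_j-c_k+o_p\bigl(1+|\Psi_j(n)-\Psi_k(n)|\bigr). \tag{2}$$

*Consequently $(P_1,\dots,P_K)$ converges in distribution to a probability vector $P^\infty(\xi)$. Its $k$th entry is proportional to $\pi_ke^{c_k}$ if $\Psi_k(n)=\max_j\Psi_j(n)$ for all large $n$, and is zero otherwise.*

The error in eq. 2 is relative to what remains *after* cancellation. When $\Psi_j=\Psi_k$ it is $o_p(1)$, however large the common terms are. Theorem 1 also holds when the prior densities are multiplied by positive continuous functions.

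**Theorem 2 (no fourth type).** *Let $Q=\sum_{k\in\mathcal S}P_k^\infty(\xi)$ for a fixed set $\mathcal S$ of models. The law of $Q$ is a mixture*

$$w_1\mathcal L_1+w_2\mathcal L_2+w_3\mathcal L_3, \tag{3}$$

*where $\mathcal L_1$ is a discrete law on $(0,1)$, $\mathcal L_2$ has a density, and $\mathcal L_3$ is a law on $\{0,1\}$. If the functions $\ell(x,\cdot)$ span a finite-dimensional space, there are only finitely many atoms.*

*Conversely, every triple of weights occurs, and every law of the form (3) is a limit in total variation of laws that occur. Two equally wrong models of the same dimension, with a common and unique best-fitting density, suffice for this.*

The three terms correspond to the three types of [5]. The theorem excludes a singular continuous component, and its converse shows that the class (3) is exactly the total-variation closure of the possible limits. The finite-dimensional case includes all finite sample spaces and all curved exponential families.

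One half of the distinctness criterion survives. Let $\Theta^*$ be the set of minimizers of $D$ over all of $\Theta$.

**Corollary 1.** *Almost surely, all maximizers of $\xi$ over $\Theta^*$ represent the same density, and $P_k^\infty>0$ only if $H_k$ contains that density. In particular, if no density represented in $\Theta^*$ belongs to two models, then one model receives limiting probability 1.*

The limit theorem also covers models that are nearly equally wrong.

**Corollary 2.** *Let $v$ be bounded with $\mathbb E_gv=0$, and draw the sample of size $n$ from $g\,(1+v/\sqrt n)$. Then $(P_1,\dots,P_K)$ converges in distribution to $P^\infty(\xi+h)$, where $h(\theta)=\mathbb E_g\{v(X)\ell(X,\theta)\}$.*

### Problem 1. A balance with Cauchy errors (indistinct but polarized models)

We modify the fair-balance problem of [5]. The truth is an equal mixture of Cauchy distributions with unit scale and locations $\pm2$. Both models assume a single Cauchy distribution with unit scale and location $\theta$. The prior is uniform on $[-1,0]$ under $H_1$ and on $[0,1]$ under $H_2$. Then

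$$D(\theta)-D(0)=\tfrac12\log(1+\theta^4/64),$$

so both models fit best at $\theta=0$ and are indistinct. Nevertheless

$$n^{-1/3}\log(M_2/M_1)\ \Rightarrow\ \tfrac34(32Z^4)^{1/3}\operatorname{sign}Z, \tag{4}$$

where $Z$ is a nondegenerate centered normal variable. Hence $P_1$ tends in distribution to 0 or 1, each with probability $\frac12$. The mechanism is the flat minimum found in Watanabe's example [8].

### Problem 2. A compass (mixtures of all three types)

This is a rotated version of the curved normal model in [8]. The truth is $N(0,I_3)$. Both models are $N(\mu,I_3)$, with

$$\mu=\bigl(r\cos2\pi\phi,\ r\sin2\pi\phi,\ \sqrt{1-r^2+2r^4}\bigr),\qquad (r,\phi)\in[0,1]^2 .$$

Let $p:[0,1]\to[0,1]$ be piecewise linear, with jumps allowed and $0<\int p<1$. On $r\le\frac12$ the prior densities are $p(\phi)$ under $H_1$ and $1-p(\phi)$ under $H_2$. On $r>\frac12$ they are the constants that give total mass 1. Take $\pi_1=\pi_2$.

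Since $D=\frac12+r^4$, the models have the same unique best-fitting density. The limit is

$$P_1\Rightarrow p(\omega),\qquad \omega\text{ uniform on }[0,1]. \tag{5}$$

Every finite mixture of point masses and uniform laws on subintervals of $[0,1]$ arises in this way, except the two constants 0 and 1. Such mixtures realize all weights in eq. 3 and are dense in that class in total variation. This gives the converse in Theorem 2.

Eq. 5 also shows that smoothness of the prior is not enough for Theorem 2. Take $p$ infinitely differentiable and strictly increasing, with $p'=0$ on a Cantor set of positive measure. Then $p(\omega)$ has no atoms, yet it falls in a null set with positive probability.

### Problem 3. A balance with no limit (smooth but nonanalytic models)

The truth is $N(0,1)$. Model $H_k$ is $N(\mu_k(\theta),1)$, with $\theta$ uniform on $[0,1]$, $\mu_k(0)=0$, and

$$\mu_k(\theta)=e^{-b_k(\theta)/\theta},\qquad b_1=1,\qquad b_2(\theta)=2+\sin\log\theta .$$

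Both models are right, identifiable and infinitely differentiable. Yet $P_1$ converges in probability to $\frac12$ along one sequence of sample sizes and to $\frac14$ along another. Analyticity therefore cannot be replaced by smoothness in Theorem 1.

### Tree selection for any number of species

**Corollary 3.** *Suppose that alignment columns are independent draws from an arbitrary distribution. Analyze them under the Jukes–Cantor model on all unrooted binary trees, with positive prior probabilities for the trees and independent exponential priors with rational means for the branch lengths. Then the posterior tree probabilities converge jointly in distribution. The limiting support for each tree or clade consists of finitely many atoms and an absolutely continuous part.*

This includes the four-species setting simulated in [5]. It also allows unequal branches, several polytomies, infinite best-fitting branch lengths, and data from mixtures of trees.

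## Discussion

### Extreme support for trees and clades

Yang and Zhu [5] attributed extreme support to competition between distinct, equally wrong models. Corollary 1 confirms this mechanism without regularity of the best fits. Problems 1 and 2 show that agreement between the fitted models does not by itself protect against it. In Problem 2 a single truth can produce constant support in some large datasets, fluctuating support in others, and total confidence in the rest. We do not claim that all these mixtures occur for trees.

### Scope of the classification

Our assumptions concern analyticity and moments. They are stronger in those respects than the regular calculation in [5] needs, and Problems 2 and 3 show that smoothness alone cannot give a general theory.

Two questions remain open. We do not know whether two moments suffice in A2. Outside the finite-dimensional case, we do not know whether the number of atoms must be finite.

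## SI Appendix

The proof of Theorem 1 has two parts. We first expand the marginal likelihood when $\xi_n$ is replaced by a fixed function. We then show that replacing $\xi_n$ by $\xi$ has a negligible effect on every Bayes factor.

Write $t=\sqrt n$ and

$$\Lambda_k(t,\eta)=\log\int e^{-t^2D(\theta)+t\eta(\theta)}\,\Pi_k(d\theta),$$

so that $\log\{M_k/\prod_ig(X_i)\}=\Lambda_k(t,\xi_n)$.

### Subanalytic and constructible functions

*Subanalytic* means globally subanalytic, that is, definable in the real field with restricted analytic functions. We use the following standard facts [11].

- The class is closed under first-order definitions, including derivatives and maxima over compact subanalytic sets.
- A function analytic near a compact subanalytic set is subanalytic on that set.
- Finitely many subanalytic sets and functions admit a finite cylindrical decomposition into analytic cells, on which the functions are analytic and of constant sign. Cells are connected, and cells that are not open have measure zero.

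A *constructible* function is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. We need two published theorems.

**Integration** (Comte, Lion and Rolin; Cluckers and Miller [12, Theorem 1.3]). If $F(x,\theta)$ is constructible and is integrable in $\theta$ for every $x$, then $\int F(x,\theta)\,d\theta$ is constructible.

**Preparation** (Parusiński; Lion and Rolin; see [12, Theorem 2.4, Remark 2.5 and Lemma 2.6]). Given finitely many subanalytic functions of $(x,y)$, $y>0$, the $x$-space splits into finitely many cells with the following property. On each cell, for $y>y_0(x)$, every one of the functions has the form

$$\alpha(x)\,y^r\,U\bigl(b(x),\tilde b(x)y^{-1/p}\bigr).$$

Here $p$ is a positive integer and $r\in\mathbb Z/p$. The functions $y_0,\alpha$ and the vector functions $b,\tilde b$ are analytic and subanalytic. The argument of $U$ ranges over a bounded set, and $U$ is positive and analytic near the closure of that set.

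Taking logarithms, sums and products, we see that a constructible function has on each cell the form

$$F(x,y)=\sum_l\alpha_l(x)\,y^{r_l}(\log y)^{i_l}\,U_l\bigl(b(x),\tilde b(x)y^{-1/p}\bigr),\qquad y>y_0(x). \tag{S1}$$

The sum is finite, each $\alpha_l$ is analytic and constructible, and each $U_l$ is analytic near the closure of the range of its argument. Taylor expansion in $y^{-1/p}$ gives, for large $y$, a convergent series

$$F(x,y)=\sum_{r,i}F_{r,i}(x)\,y^r(\log y)^i. \tag{S2}$$

The exponents $r\in\mathbb Z/p$ are bounded above, and $i$ takes finitely many values. The coefficients are analytic and constructible on the cell. If $F$ is subanalytic, they are subanalytic and no logarithms occur. We order the pairs $(r,i)$ lexicographically.

By compactness, the remainder of $U_l$ after $L$ Taylor terms is at most

$$C_L|\tilde b(x)|^Ly^{-L/p}\qquad\text{for all } y>y_0(x). \tag{S3}$$

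Eq. S2 also shows that a constructible function of one variable is either eventually zero or asymptotic to $cy^r(\log y)^i$ with $c\ne0$. In particular it is polynomially bounded at infinity.

### General theory for a fixed realization of the noise

As in [7], we write the integral as a Laplace transform of prior volumes. Here the sublevel sets move with $t$.

**Lemma 1.** *If $\eta$ is continuous and subanalytic on $\Theta_k$, then*

$$\Lambda_k(\sqrt n,\eta)=\Psi_k(n)+c_k+o(1),$$

*with $\Psi_k$ of the form (1). The coefficient of $n^{1/2}$ is the maximum of $\eta$ over $\{\theta\in\Theta_k:D(\theta)=D_k\}$.*

*Proof.* The function $V(t)=\max_{\Theta_k}(-t^2D+t\eta)$ is subanalytic. By compactness,

$$\{V(t)+t^2D_k\}/t=\max_{\Theta_k}\{\eta-t(D-D_k)\}$$

converges to the stated maximum. By eq. S2, $V(t)$ is therefore $-t^2D_k$, plus a finite combination of powers $t^r$ with rational $0<r\le1$, plus a constant, plus $o(1)$.

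For $u>0$ put

$$\nu(u,t)=\Pi_k\{\theta:-t^2D(\theta)+t\eta(\theta)\ge V(t)-u\}.$$

This is constructible by the integration theorem. It is nondecreasing in $u$ and lies in $(0,1]$. By Fubini's theorem,

$$e^{\Lambda_k-V(t)}=\int_0^\infty e^{-u}\nu(u,t)\,du.$$

Apply eq. S2 with $(x,y)=(u,t)$ on the unbounded $u$-cell. Let $(r,m)$ be the largest pair whose coefficient is not identically zero there, and put $H(t)=t^r(\log t)^m$. On this cell $\nu(u,t)/H(t)$ converges to that coefficient. The limit is nonnegative and nondecreasing in $u$, so it is positive for large $u$. Since $\nu\le1$, we have $r\le0$.

For smaller $u$, monotonicity shows that $\nu(u,t)/H(t)$ is bounded as $t\to\infty$. The one-variable case of eq. S2 then shows that it converges. Call the limit $\kappa(u)$, for all $u>0$.

It remains to dominate the integrand. The functions $y_0,\alpha_l,\tilde b$ in eq. S1 are polynomially bounded in $u$. Choose $L$ in eq. S3 so large that every remainder term carries a power of $t$ below $r$. We obtain $q>0$ and $u_0\ge3$ such that

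$$\nu(u,t)/H(t)\le u^q\qquad(u\ge u_0,\ t\ge u^q).$$

If instead $3\le t<u^q$, then $\nu/H\le t^{-r}\le u^{-qr}$. For $u<u_0$ use the bound at $u_0$. Thus $\nu/H$ is bounded by a polynomial in $u$, uniformly in $t\ge3$. Dominated convergence gives

$$\frac{e^{\Lambda_k-V(t)}}{t^r(\log t)^m}\to\int_0^\infty e^{-u}\kappa(u)\,du\in(0,\infty). \tag{S4}$$

Take logarithms and put $t=\sqrt n$. ∎

Lemma 1 extends to a prior multiplied by a positive continuous function $w$. If $w$ is a polynomial, the change in $\Lambda_k$ is bounded and is a difference of two expansions of the above form, so it converges. Uniform approximation by polynomials gives convergence for general $w$.

Two functions of the form (1) either coincide or have a difference tending to $\pm\infty$. Hence

$$P_k^\infty(\eta)=\lim_{t\to\infty}\frac{\pi_ke^{\Lambda_k(t,\eta)}}{\sum_j\pi_je^{\Lambda_j(t,\eta)}}$$

exists and is given by the rule in Theorem 1. Write $Q(\eta)=\sum_{k\in\mathcal S}P_k^\infty(\eta)$.

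**Lemma 2.** *Let $\eta_z(\theta)$ be subanalytic in $(z,\theta)$ and continuous in $\theta$, with $z$ ranging over an open subanalytic subset of a Euclidean space. There is a finite set $\mathcal C\subset[0,1]$ such that $\{z:Q(\eta_z)\in\mathcal N\setminus\mathcal C\}$ is Lebesgue null for every null set $\mathcal N$.*

*Proof. Step 1: the exponents.* Fix $k$. Now $V(z,t)$ is subanalytic and $\nu(z,u,t)$ is constructible. By eq. S2, on each open cell of a finite decomposition, the coefficients of the nonnegative powers of $t$ in $V$ are analytic and subanalytic in $z$.

Apply eq. S2 to $\nu$ with $x=(z,u)$, and refine to a cylindrical decomposition. Above an open $z$-cell $B$, finitely many analytic walls $0=u_0(z)<\dots<u_J(z)$ cut the region $u>0$ into bands on which eq. S2 holds. Let $(r,m)$ be the largest pair whose coefficient is not identically zero on some band. Denote this coefficient by $\kappa(z,u)$, and set it to zero off the bands.

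On the bands, $\kappa$ is the limit of $\nu/\{t^r(\log t)^m\}$, so it is nonnegative and nondecreasing in $u$. A nonzero analytic function on a connected open set has a null zero set. Thus, for almost every $z\in B$, we have $\kappa(z,u)>0$ for all large $u$. For these $z$ the pair $(r,m)$ is the one in eq. S4, and the limit there is

$$I(z)=\int_0^\infty e^{-u}\kappa(z,u)\,du>0.$$

*Step 2: the constant is piecewise analytic.* Apply eq. S1 to the constructible functions $\kappa(z,y)$ and $\kappa(z,u_j(z)\pm1/y)$, and refine the $z$-cells accordingly. Fix $z_0$ in an open cell. With $y=v^{-p}$, each of these functions has the form

$$v^{-M}\sum_i(\log v)^iA_i(z,v)$$

for $z$ near $z_0$ and $0<v\le\delta$. For small $\delta$, the $A_i$ extend to bounded holomorphic functions on a complex neighborhood of $\{z_0\}\times\{|v|\le\delta\}$.

Split the integral over each band into two end pieces and a middle piece.

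- Near a wall, $\kappa(z,\cdot)$ is bounded, so no negative power of $v$ occurs and we may take $M=0$. After the substitution $u=u_j(z)\pm v^p$, the integrand is holomorphic in $z$ and is dominated by a constant times a power of $1+|\log v|$.
- Near $u=\infty$, the integrand is holomorphic in $z$ and is dominated by $e^{-u}$ times a polynomial.
- A middle piece is the integral of an analytic function over a compact interval with analytic endpoints.

All the pieces are analytic at $z_0$, and therefore so is $I$.

*Step 3: comparison of the models.* Take a common refinement for all $k$, on which the differences between corresponding coefficients of the functions $V$ have constant signs. On each open cell, the set of models with eventually largest $\Psi_k$ is then almost everywhere constant. Hence $Q(\eta_z)=A(z)/A'(z)$ almost everywhere, for analytic functions $A,A'$ with $A'>0$ almost everywhere.

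If $A'\nabla A-A\nabla A'$ vanishes identically, connectedness gives $A=cA'$ for a constant $c$, which we put in $\mathcal C$. Otherwise $A/A'$ has nonzero gradient almost everywhere, and preimages of null sets are null. There are finitely many cells. ∎

### Gaussian approximation of the Bayes factor

Choose $\rho>0$ so that the closed polydisc of radius $4\rho$ about any point of $\Theta_k$ lies in $W_k$. Cover $\Theta$ by finitely many open polydiscs of radius $2\rho$, with centers $\theta_i\in\Theta$. Consider holomorphic functions $\eta$ on their union that are real on $\Theta$, and put

$$\|\eta\|^2=\sum_i\sum_\alpha|\eta_{i\alpha}|^2(2\rho)^{2|\alpha|},$$

where $\eta_{i\alpha}$ are the Taylor coefficients at $\theta_i$. The functions of finite norm form a separable real Hilbert space. By the Cauchy–Schwarz inequality, convergence in norm implies locally uniform convergence.

Put $Y=\ell(X,\cdot)+D$ and $G=\max_k\sup_{W_k}|Y|$. Then $\mathbb EG^s<\infty$, and Cauchy's estimates give

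$$|Y_{i\alpha}|(2\rho)^{|\alpha|}\le G\,2^{-|\alpha|}. \tag{S5}$$

In particular $\mathbb E\|Y\|^s<\infty$.

Take orthonormal eigenvectors of the covariance operator of $Y$ with positive eigenvalues, and multiply each by the square root of its eigenvalue. Call the results $e_1,e_2,\dots$, and let $\mathcal E$ be their closed span. Almost surely $Y$ and $\xi_n$ lie in $\mathcal E$. We can write $\xi=\sum_jZ_je_j$ with independent standard normal $Z_j$. Every element of $\mathcal E$ is subanalytic on $\Theta$. If $\mathcal E=\{0\}$, both theorems follow from Lemma 1, so we assume otherwise.

**Lemma 3.** *For some $\epsilon>0$, one can construct $\xi$ and a sample of each size on one probability space so that $\|\xi_n-\xi\|=o_p(n^{-1/4-2\epsilon})$.*

*Proof.* We use Zhai's theorem [13, Theorem 1.1]. For i.i.d. centered vectors in $\mathbb R^N$ of norm at most $\beta$, it bounds the quadratic Wasserstein distance $\mathcal W_2$ between the normalized sum and the Gaussian of the same covariance by $5\sqrt N\beta(1+\log n)/\sqrt n$.

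Let $q=\lceil3\log n\rceil$ and $d=\max_kd_k$. The elements of $\mathcal E$ whose Taylor coefficients of degree at most $q$ vanish at every center form a closed subspace of codimension $O(q^d)$. Let $T$ be the projection onto its orthogonal complement in $\mathcal E$. Pairing $Y$ with unit vectors of the subspace and using eq. S5 gives

$$\|Y-TY\|\le CG(2/3)^q\le CG/n.$$

Let $Y'$ be the centered version of $TY\,\mathbf 1\{\|Y\|\le n^{1/s}\}$. Then $\|Y'\|\le2n^{1/s}$ and

$$\mathbb E\|Y-Y'\|^2\le Cn^{-2}+2\,\mathbb E\bigl[\|Y\|^2\mathbf 1\{\|Y\|>n^{1/s}\}\bigr]=O(n^{2/s-1}).$$

The normalized sums of copies of $Y$ and $Y'$ have this same mean squared distance. So do the two components of a Gaussian pair with the covariance of $(Y,Y')$. Zhai's theorem for $Y'$ and the triangle inequality give

$$\mathcal W_2(\xi_n,\xi)=O\bigl(n^{1/s-1/2}(\log n)^{1+d/2}\bigr).$$

Since $s>4$, this is $o(n^{-1/4-2\epsilon})$ for some $\epsilon>0$. Draw $\xi$ first. For each $n$, draw $\xi_n$ given $\xi$ from an optimal coupling, and then draw the sample given $\xi_n$. ∎

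This error is multiplied by $\sqrt n$ in the likelihood, so Lemma 3 does not by itself control Bayes factors. The next two lemmas do so.

**Lemma 4.** *There are $N$ and $C_0$ such that, for all $\eta\in\mathcal E$ and $\theta,\theta'\in\Theta$,*

$$|\eta(\theta)-\eta(\theta')|\le C_0\|\eta\|\max_{j\le N}|e_j(\theta)-e_j(\theta')|.$$

*Proof.* Write $\delta\eta(\theta,\theta')=\eta(\theta)-\eta(\theta')$, and fix a point of $\Theta\times\Theta$. The ring of holomorphic germs there is Noetherian and local, with maximal ideal $\mathfrak m$. The ideal $\mathfrak a$ generated by all the $\delta e_j$ is thus generated by the first $N_0$ of them, for some $N_0$.

Any $\eta\in\mathcal E$ is a limit of finite combinations of the $e_j$, with convergence of Taylor coefficients. Membership in $\mathfrak a+\mathfrak m^q$ is a linear condition on finitely many such coefficients. Hence $\delta\eta\in\bigcap_q(\mathfrak a+\mathfrak m^q)=\mathfrak a$, by Krull's intersection theorem.

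It follows that for some integer $q$, depending on $\eta$, the inequality $|\delta\eta|\le q\max_{j\le N_0}|\delta e_j|$ holds at all points of $\Theta\times\Theta$ within $1/q$ of the fixed point. For each $q$, the functions $\eta$ with this property form a closed, convex, symmetric set. These sets cover $\mathcal E$, so by Baire's theorem one of them contains a ball about zero. This proves the inequality locally, and compactness of $\Theta\times\Theta$ completes the proof. ∎

**Lemma 5.** *For two models, labeled 1 and 2, put $\Delta(\eta)=\Lambda_1(t,\eta)-\Lambda_2(t,\eta)$. In the coupling of Lemma 3,*

$$\Delta(\xi_n)-\Delta(\xi)=o_p\bigl(1+|\Delta(\xi)|\bigr).$$

*Proof.* Put $a=n^{-1/4-\epsilon}$ and $b=n^{-1/4-2\epsilon}$. Then $ta^2\to0$ and $b/a\to0$, and $C_0\|\xi_n-\xi\|\le b$ with probability tending to one. Let $\langle\cdot\rangle_k$ denote expectation under the probability measure proportional to $e^{-t^2D+t\xi}\,\Pi_k$.

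*Step 1: $\Lambda_k$ is nearly linear on the scale $a$.* This convexity argument is of a kind familiar from spin glass theory [14]. For $j\le N$ define

$$\psi_{kj}(z)=\Lambda_k(t,\xi+ze_j)-\Lambda_k(t,\xi)-zt\langle e_j\rangle_k=\log\bigl\langle e^{zt(e_j-\langle e_j\rangle_k)}\bigr\rangle_k .$$

This function is convex and nonnegative. Given the other Gaussian coordinates, $\Lambda_k(t,\xi)$ is a function $\varphi(Z_j)$ with $|\varphi'|\le t\sup_\Theta|e_j|$. The second derivative of $z\mapsto\mathbb E\varphi(Z_j+z)$ is $\mathbb E\{Z_j\varphi'(Z_j+z)\}$, which obeys the same bound. Therefore

$$\mathbb E\{\psi_{kj}(z)+\psi_{kj}(-z)\}\le tz^2\sup_\Theta|e_j| .$$

Taking $z=2a$ and using convexity, we get

$$S:=\max_{k\le2,\,j\le N}\ \sup_{|z|\le2a}\psi_{kj}(z)=o_p(1).$$

With $\tau_j=t(\langle e_j\rangle_1-\langle e_j\rangle_2)$, it follows that

$$|\Delta(\xi+ze_j)-\Delta(\xi)-z\tau_j|\le S\qquad(|z|\le2a). \tag{S6}$$

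*Step 2: reduction to the slopes $\tau_j$.* Put $R_k=tb\max_{j\le N}|e_j-\langle e_j\rangle_k|$. Bounding the maximum by a sum gives $\langle\cosh R_k-1\rangle_k\le N(e^S-1)$. For each $\delta>0$ there is $C_\delta$ with $e^x-1\le\delta+C_\delta(\cosh x-1)$ for all $x\ge0$. Hence $\langle e^{R_k}\rangle_k\to1$ in probability.

Let $\zeta=\xi_n-\xi$. Then

$$\Delta(\xi_n)-\Delta(\xi)=\log\langle e^{t\zeta}\rangle_1-\log\langle e^{t\zeta}\rangle_2 .$$

Since $\langle e^{t\zeta}\rangle_k\langle e^{-t\zeta}\rangle_k\ge1$, the absolute value of this difference is at most $\log\langle e^{t|\zeta(\theta)-\zeta(\theta')|}\rangle$, where $\theta$ and $\theta'$ are drawn independently from the two measures. When $C_0\|\zeta\|\le b$, Lemma 4 bounds the exponent by $R_1(\theta)+R_2(\theta')+b\max_j|\tau_j|$. Thus

$$|\Delta(\xi_n)-\Delta(\xi)|\le b\max_{j\le N}|\tau_j|+o_p(1). \tag{S7}$$

*Step 3: a large slope makes $|\Delta|$ large.* Fix $j\le N$ and put

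$$\Gamma(\eta)=\frac{|\Delta(\eta+be_j)-\Delta(\eta)|}{1+|\Delta(\eta)|}.$$

Let $\omega$ be uniform on $[0,1]$ and independent of $\xi$. When $S\le\frac12$, eq. S6 gives

$$\Gamma(\xi+a\omega e_j)\le4S+\frac{b|\tau_j|}{\frac12+|\Delta(\xi)+a\omega\tau_j|}.$$

Given $\xi$, the last term can exceed $\delta>0$ only if $\omega$ lies in an interval of length $2b/(a\delta)$. This length tends to zero, so $\Gamma(\xi+a\omega e_j)=o_p(1)$.

The laws of $\xi+a\omega e_j$ and $\xi$ differ by at most $a$ in total variation, because only the coordinate $Z_j$ is shifted. Hence $\Gamma(\xi)=o_p(1)$. Eq. S6 with $z=b$ now gives $b|\tau_j|=o_p(1+|\Delta(\xi)|)$. Substitute this in eq. S7. ∎

### General theory for random data

**Proof of Theorem 1.** Apply Lemma 1 to each realization of $\xi$. The exponents and coefficients are Borel functions of $\xi$, since they are obtained by successive limits from $\Lambda_k(\sqrt n,\xi)$, which is continuous in $\xi$. Lemma 5 then gives eq. 2.

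On the event $\Psi_j=\Psi_k$, the log Bayes factor converges in probability to $c_j-c_k$. On the complement it diverges, with the eventual sign of $\Psi_j-\Psi_k$. Thus $(P_1,\dots,P_K)\to P^\infty(\xi)$ in probability in the coupling.

Lemmas 3–5 do not use the form of the prior density. The extension to continuous factors therefore follows from the remark after Lemma 1. ∎

**Proof of Theorem 2.** If $\mathcal E$ is finite-dimensional, apply Lemma 2 to $\eta_z=\sum_jz_je_j$. The vector $(Z_j)$ has a density, so the law of $Q(\xi)$ is absolutely continuous outside a finite set.

In general we restrict $Q$ to curves, in the spirit of the stratification method [15], using the Gaussian rotation of Maurey and Pisier [16]. Let $\mathcal N$ be a Borel null set containing no atom of the law of $Q(\xi)$. It suffices to show that $\mathbb P\{Q(\xi)\in\mathcal N\}=0$.

Suppose otherwise. Let $\xi'$ be an independent copy of $\xi$, and put

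$$\xi^\alpha=\xi\cos\alpha+\xi'\sin\alpha,\qquad0<\alpha<2\pi.$$

Each $\xi^\alpha$ has the law of $\xi$. By Fubini's theorem, with positive probability the set $\{\alpha:Q(\xi^\alpha)\in\mathcal N\}$ has positive measure. For fixed $\xi$ and $\xi'$, Lemma 2 applies to the family $\xi^\alpha$. It shows that $Q(\xi^\alpha)$ takes only finitely many values on almost all of that set. One value is therefore taken on a set of positive measure, and so

$$\int_0^{2\pi}\!\!\int_0^{2\pi}\mathbb P\{Q(\xi^\alpha)=Q(\xi^\beta)\in\mathcal N\}\,d\alpha\,d\beta>0. \tag{S8}$$

Now fix $\alpha,\beta$ with $\varrho=|\cos(\alpha-\beta)|<1$. Nelson's hypercontractive inequality [17], in its two-function form, states that

$$\mathbb E\{F_1(\xi^\alpha)F_2(\xi^\beta)\}\le\|F_1(\xi)\|_{1+\varrho}\,\|F_2(\xi)\|_{1+\varrho}$$

for nonnegative measurable $F_1,F_2$. Since $\mathcal N$ contains no atoms, it can be split into $L$ Borel pieces, each having probability at most $1/L$ under the law of $Q(\xi)$. Applying the inequality to the indicator of each piece gives

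$$\mathbb P\{Q(\xi^\alpha)=Q(\xi^\beta)\in\mathcal N\}\le L^{1-2/(1+\varrho)}\to0\qquad(L\to\infty).$$

This holds for almost all $(\alpha,\beta)$ and contradicts eq. S8. The law is thus absolutely continuous apart from its atoms, which is eq. 3. The converse follows from eq. 5, proved below. ∎

**Proof of Corollary 1.** Uniqueness of a Gaussian maximizer is classical [18], and we recall a short argument. For each $j$, the convex function $z\mapsto\max_{\Theta^*}(\xi+ze_j)$ is almost surely differentiable at zero, as one sees by conditioning on the other coordinates. Every maximizer $\theta$ supplies the subgradient $e_j(\theta)$. Thus any two maximizers $\theta,\theta'$ satisfy

$$\operatorname{Var}_g\{\ell(X,\theta)-\ell(X,\theta')\}=\sum_j\{e_j(\theta)-e_j(\theta')\}^2=0.$$

The mean of this difference is also zero, so they represent the same density. By Lemma 1, a model with eventually largest $\Psi_k$ must contain a maximizer. ∎

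**Proof of Corollary 2.** Let $L_n$ be the log likelihood ratio of the perturbed sample to the original one. Under $g$, the central limit theorem in Hilbert space gives

$$(\xi_n,L_n)\Rightarrow(\xi,\ Z-\tfrac12\operatorname{Var}Z),$$

where $(\xi,Z)$ is centered Gaussian and $\mathbb E(Z\xi)=h$. The coupling gives $(\xi_n,P)\Rightarrow(\xi,P^\infty(\xi))$. The limit of $P$ is a function of $\xi$, so the two convergences hold jointly.

By Le Cam's third lemma [19, Theorem 6.6], the limit of $P$ under the perturbation is the law of $P^\infty(\xi)$ after reweighting by $\exp(Z-\frac12\operatorname{Var}Z)$. This reweighting shifts $\xi$ by $h$. ∎

### Analysis of Problem 1

The function $\ell$ is holomorphic and bounded, uniformly in $x$, on a complex neighborhood of $[-1,1]$. Thus A2 holds. If $X$ is Cauchy with unit scale and location $a$, the Poisson integral formula gives

$$\mathbb E\log\{1+(X-\theta)^2\}=\log\{4+(a-\theta)^2\}.$$

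The formula for $D$ follows from $\{4+(2-\theta)^2\}\{4+(2+\theta)^2\}=64+\theta^4$.

We have $\xi(\theta)-\xi(0)=Z\theta+O(\theta^2)$, where $Z$ has variance $\operatorname{Var}_g\{2X/(1+X^2)\}>0$. Since $D(\theta)-D(0)\ge c\theta^4$ on $[-1,1]$ for some $c>0$, the maximizers of $-t^2D+t\xi$ in either model are $O(t^{-1/3})$.

With $\theta=t^{-1/3}y$, the exponent minus its value at zero is

$$n^{1/3}\{Zy-y^4/128+o(1)\},$$

uniformly for bounded $y$. The maximum of $Zy-y^4/128$ is $\frac34(32Z^4)^{1/3}$ on the half-line with the sign of $Z$, and zero on the other. Eq. S4 and Lemma 5 now give eq. 4.

### Analysis of Problem 2

Here $\ell=\mu\cdot x-|\mu|^2/2$, so A2 holds, and A1 holds for piecewise linear $p$. The vector $Z=\sqrt n\,\bar X$ is exactly standard normal, and we may keep it fixed as $n$ grows. Write $(Z_1,Z_2)=R(\cos2\pi\omega,\sin2\pi\omega)$, where $\omega$ is uniform on $[0,1]$.

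With $r=n^{-1/6}y$, the log likelihood minus its value at $r=0$ is

$$n^{1/3}\bigl\{-y^4+yR\cos2\pi(\phi-\omega)+O(n^{-1/6}y^2)\bigr\},$$

uniformly over the parameter space. Almost surely, the limit of the expression in braces has a unique maximum, at $\phi=\omega$ and $y=(R/4)^{1/3}$, and it tends to $-\infty$ as $y\to\infty$. By Laplace's principle, the posterior under the uniform prior on $[0,1]^2$ concentrates at $(r,\phi)=(0,\omega)$.

The ratio $M_1/M_2$ is the ratio of the expectations of the two prior densities under this posterior. Those expectations tend to $p(\omega)$ and $1-p(\omega)$ whenever $p$ is continuous at $\omega$. This proves eq. 5 for every $p$ that is continuous almost everywhere.

### Analysis of Problem 3

The derivative of $\log\{b_k(\theta)/\theta\}$ with respect to $\log\theta$ is at most $1/\sqrt3-1<0$. For large $n$, let $\theta_{k,n}$ be the unique solution of $b_k(\theta)/\theta=\frac12\log n$. It is of order $1/\log n$.

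For each $\delta\in(0,1)$ there is $c>0$ such that

$$\mu_k(\theta)\le n^{-1/2-c}\ \text{ if }\theta\le(1-\delta)\theta_{k,n},\qquad\mu_k(\theta)\ge n^{-1/2+c}\ \text{ if }\theta\ge(1+\delta)\theta_{k,n}.$$

The likelihood ratio to the truth is $\exp(\sqrt n\mu_kZ-n\mu_k^2/2)$, with $Z$ standard normal. It never exceeds $e^{Z^2/2}$. It tends to one uniformly on the first range, and is eventually at most $e^{-n^{2c}/4}$ on the second. Letting $\delta\to0$ gives $M_k/\prod_ig(X_i)=\theta_{k,n}\{1+o_p(1)\}$. Hence

$$M_2/M_1=b_2(\theta_{2,n})+o_p(1).$$

The sequence $\log\theta_{2,n}$ tends to $-\infty$ in steps that tend to zero, so $b_2(\theta_{2,n})$ has both 1 and 3 as limit points. With equal prior model probabilities, $P_1$ tends to $\frac12$ and $\frac14$ along the corresponding subsequences.

### Analysis of the tree problem

Replace each branch length $t_e$ by $u_e=e^{-4t_e/3}\in[0,1]$. The site-pattern probabilities are polynomials in these variables. An exponential prior with rational mean becomes a density proportional to a rational power of $u_e$, which is subanalytic.

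Let $g_0$ be the smallest positive pattern probability under the truth. In each tree, discard the region where $f_k(x|\theta)<\delta$ for some pattern $x$ with $g(x)>0$. With probability tending to one, every such pattern occurs at least $ng_0/2$ times. The discarded region then contributes at most $\delta^{ng_0/2}$ to $M_k$.

With $J$ species, all pattern probabilities exceed $4^{-J}/2$ near $u=0$. Thus $M_k\ge c(4^{-J}/2)^n$ for some $c>0$. For small fixed $\delta$, the discarded region is therefore negligible.

On the remaining region A1 and A2 hold, after the normalizing constants of the priors are absorbed into the $\pi_k$. The sample space is finite, and a clade corresponds to a set of trees. Corollary 3 follows from Theorems 1 and 2. ∎
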